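\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\B}{\mathscr{B}_{HS}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\title{Functional optimal transport: a short proof of consistency\\ and a correction on uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional optimal transport, introduced by Zhu, Guha, Do, Xu, Nguyen and Zhao, fits a Hilbert--Schmidt operator between two distributions on Hilbert spaces by minimizing a penalized Wasserstein distance. Their main theorem says that the empirical minimizers over growing finite-dimensional subspaces converge to the unique population minimizer. Its proof relies on the convexity of an objective that is not convex, and a two-point example shows that the theorem is false as stated. We give a short proof of the corrected theorem. Under the original second-moment assumption, the population minimizers form a nonempty compact set, and the empirical minimizers approach this set almost surely in Hilbert--Schmidt norm. The original convergence claim follows whenever the population minimizer is unique, which we show to be the generic case. The proof consists of two elementary inequalities. It needs no weak topology, no a priori bound on the estimator and no separate analysis of the truncated population problem. It also covers curves observed only at design points.
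\end{abstract}

\noindent\textbf{Keywords:} Optimal transport, Map estimation, Functional data analysis, Hilbert--Schmidt operator, Consistency

\section{Introduction}

When data are curves or surfaces, moving samples from one population to another calls for a map between function spaces. Given distributions $\mu$ and $\nu$ on Hilbert spaces, \citet{zhu} proposed to choose a Hilbert--Schmidt operator $T$ that minimizes
\[
J(T)=W_2^2(T_\#\mu,\nu)+\eta\|T\|_{HS}^2 ,
\]
and called this problem functional optimal transport (FOT). Their estimator replaces $\mu$ and $\nu$ by empirical measures and restricts $T$ to finitely many basis functions. Their main result, Theorem~3, asserts that the estimator converges in probability to the unique minimizer $T_0$ of $J$, however the sample sizes and the numbers of basis functions tend to infinity.\footnote{All references to their statements and proofs are to the arXiv text. We have not compared it with the text of the journal version.} Their Theorem~2 asserts the existence and uniqueness of $T_0$, and their Theorem~4 extends consistency to discretely observed curves.

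Our aim is a simpler proof of this result. The statement must first be corrected. Lemma~2(ii) of \citet{zhu} claims that $J$ is strictly convex, and its proof equates $((1-\lambda)T_1+\lambda T_2)_\#\mu$ with the mixture $(1-\lambda)(T_1)_\#\mu+\lambda(T_2)_\#\mu$. These measures differ in general. For $\mu=\nu$ uniform on $\{-1,1\}\subset\mathbb R$, one has
\[
J(t)=(|t|-1)^2+\eta t^2 ,
\]
with the two minimizers $\pm1/(1+\eta)$. We shall see that the estimator is then close to each of them with probability tending to $1/2$. Thus \emph{the theorem cannot be proved in its literal form}. We prove convergence to the set of minimizers, with no added hypothesis. Whenever the operator $T_0$ of the original statement is well defined, this is the original conclusion, strengthened to almost sure convergence.

The closest other work is that of \citet{pal}, who study penalized Wasserstein alignment over general families of maps. They point out that such problems are nonconvex and that symmetry can destroy uniqueness. They also prove existence and stability of minimizers when the sample spaces and the parameter space are compact. For FOT the difficulty is that even bounded closed sets of operators need not be compact. \citet{zhu} overcome it by convexity, so their proofs of existence and of norm convergence need replacing as well.

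Our argument has two ingredients. First, for a fixed coupling of $\mu$ and $\nu$, the problem is a ridge regression. By the Cauchy--Schwarz inequality, the solutions of all these regressions lie in a single linear image of a Hilbert cube, and this supplies compactness in norm. Second, a perturbation of $\mu$ and $\nu$ changes $\log(1+\sqrt J)$ by an amount that is small uniformly over \emph{all} operators. Hence the estimator need not be confined to a ball, and consistency follows from one chain of inequalities.

The paper makes three contributions.
\begin{itemize}
\item We give a short, self-contained proof of existence and strong consistency for FOT (Theorems~\ref{thm:exist} and~\ref{thm:main}).
\item We deduce consistency for curves observed at design points, under the original assumption on the quadrature (Theorem~\ref{thm:design}).
\item We disprove the uniqueness assertions, and show that uniqueness nevertheless holds for a dense $G_\delta$ set of pairs $(\mu,\nu)$ (Propositions~\ref{prop:two} and~\ref{prop:generic}). These results are not used in the consistency proof.
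\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and recalls standard facts. Section~\ref{sec:main} states the two inequalities and the main theorem, and Section~\ref{sec:design} treats design points. Section~\ref{sec:examples} examines uniqueness. The proofs are collected in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} compares the argument with earlier ones.

\section{Preliminaries}\label{sec:prelim}

Throughout, $H_1$ and $H_2$ are nonzero real separable Hilbert spaces with orthonormal bases $\{U_i\}$ and $\{V_j\}$.

\subsection{Optimal transport}
Let $\Ptwo(H)$ be the set of Borel probability measures on $H$ with finite second moment, and let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. We write $E_\pi$ for expectation with $(X,Y)\sim\pi$, and drop the subscript when only a marginal matters. The formula $W_2^2(\mu,\mu')=\inf_{\pi\in\Pi(\mu,\mu')}E_\pi\|X-Y\|^2$ defines a metric $W_2$ on $\Ptwo(H)$ \citep[Chapter~6]{villani}.

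Let $\mu,\mu'\in\Ptwo(H_1)$ and $\nu\in\Ptwo(H_2)$, and let $T,T':H_1\to H_2$ be bounded and linear. Pushing couplings forward gives
\begin{equation}\label{eq:lip}
W_2(T_\#\mu,T_\#\mu')\le\|T\|_{op}W_2(\mu,\mu'),\qquad
W_2(T_\#\mu,T'_\#\mu)\le\|T-T'\|_{op}\,(E\|X\|^2)^{1/2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:lift}
W_2^2(T_\#\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}E_\pi\|TX-Y\|^2 .
\end{equation}
Indeed, any coupling $(Z,Y)$ of $T_\#\mu$ and $\nu$ can be written as $(TX,Y)$: given $(Z,Y)$, draw $X$ from the conditional law of $\mu$ on the fiber $\{x:Tx=Z\}$.

Finally, the empirical measure $\hat\mu_m$ of $m$ i.i.d.\ draws from $\mu\in\Ptwo(H)$ satisfies
\begin{equation}\label{eq:lln}
W_2(\hat\mu_m,\mu)\to0\quad\text{almost surely}.
\end{equation}
This standard fact \citep[Proposition~2.2.6]{panaretos} is also used by \citet{zhu}. Its short proof is recalled at the end of Section~\ref{sec:proofs}.

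\subsection{Functional data analysis}
Let $\B$ be the Hilbert space of Hilbert--Schmidt operators from $H_1$ to $H_2$, with inner product $\langle T,T'\rangle_{HS}=\sum_i\langle TU_i,T'U_i\rangle$. Distances between operators are taken in this space. Write $x\otimes y$ for the operator $f\mapsto\langle x,f\rangle y$. Then
\[
\langle T,x\otimes y\rangle_{HS}=\langle Tx,y\rangle,\qquad \|x\otimes y\|_{HS}=\|x\|\,\|y\|,\qquad \|T\|_{op}\le\|T\|_{HS},
\]
and $\|TA\|_{HS}\le\|T\|_{HS}\|A\|_{op}$ for every bounded operator $A$ on $H_1$. The operators $U_i\otimes V_j$ form an orthonormal basis of $\B$ \citep[Theorem~4.4.5]{hsing}. For $K=(K_1,K_2)$, put
\[
B_K=\operatorname{span}\{U_i\otimes V_j:\ i\le K_1,\ j\le K_2\}.
\]
A tuple of indices tends to infinity when its smallest entry does.

\section{Functional optimal transport: existence and convergence analysis}\label{sec:main}

Fix $\eta>0$. Our only assumption on the distributions is that of \citet{zhu}:
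\begin{enumerate}
\item[(A.1)] $\mu\in\Ptwo(H_1)$ and $\nu\in\Ptwo(H_2)$.
\end{enumerate}
The objective and its set of minimizers are
\[
J(T)=W_2^2(T_\#\mu,\nu)+\eta\|T\|_{HS}^2,\qquad S=\{T\in\B:\ J(T)=\inf J\}.
\]
By \eqref{eq:lip}, $J$ is continuous. Since $J(T)\ge\eta\|T\|_{HS}^2$, it attains its minimum over each finite-dimensional space $B_K$. The first inequality deals with the whole space.

\begin{lemma}\label{lem:compact}
Under (A.1), there is a compact set $\mathcal C\subset\B$ such that
\[
J(T)\ge\inf J+\eta\dist(T,\mathcal C)^2\qquad\text{for all }T\in\B .
\]
\end{lemma}

\begin{theorem}\label{thm:exist}
Under (A.1), the set $S$ is nonempty and compact, and $J(T_m)\to\inf J$ implies $\dist(T_m,S)\to0$.
\end{theorem}

The second inequality compares two problems. Let $J'$ be the objective of another pair $(\mu',\nu')$ satisfying (A.1), with the same $\eta$, and set
\[
\varepsilon(\mu',\nu')=\max\{\eta^{-1/2}W_2(\mu,\mu'),\ W_2(\nu,\nu')\}.
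\]

\begin{lemma}\label{lem:uniform}
The functions $G=\log(1+\sqrt J)$ and $G'=\log(1+\sqrt{J'})$ satisfy
\[
|G'(T)-G(T)|\le\varepsilon(\mu',\nu')\qquad\text{for all }T\in\B .
\]
\end{lemma}

\paragraph{Consistency of the estimator.}
Let $f_{1,1},f_{1,2},\dots$ be i.i.d.\ from $\mu$, and let $f_{2,1},f_{2,2},\dots$ be i.i.d.\ from $\nu$. For $n=(n_1,n_2)$, let $\hat\mu_{n_1}$ and $\hat\nu_{n_2}$ be the empirical measures of the first $n_1$ and $n_2$ observations. Let $\hat T_{K,n}$ be any minimizer over $B_K$ of
\[
\hat J_n(T)=W_2^2(T_\#\hat\mu_{n_1},\hat\nu_{n_2})+\eta\|T\|_{HS}^2 .
\]

\begin{theorem}\label{thm:main}
Assume (A.1).
\begin{enumerate}
\item[(i)] For each $r>0$ there are $\delta>0$ and $\kappa\in\mathbb N$ with the following property. If $\varepsilon(\mu',\nu')\le\delta$ and $K_1,K_2\ge\kappa$, then every minimizer $T'$ of $J'$ over $B_K$ satisfies $\dist(T',S)<r$. So does every minimizer of $J'$ over $\B$.
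\item[(ii)] Almost surely, for all choices of the minimizers,
\[
\dist(\hat T_{K,n},S)\to0\qquad\text{as }K_1,K_2,n_1,n_2\to\infty .
\]
In particular, if $J$ has a unique minimizer $T_0$, then $\|\hat T_{K,n}-T_0\|_{HS}\to0$ almost surely and in probability.
\end{enumerate}
\end{theorem}

No relation among the four indices is required. Taking $(\mu',\nu')=(\mu,\nu)$ in (i) shows that the minimizers of $J$ over $B_K$ approach $S$, which is the corrected form of Lemma~3 of \citet{zhu}. Our bounds hold for all minimizers at once on measurable events, so no selection theorem is needed. For a nonmeasurable choice, convergence in probability refers to outer probability.

\section{Approximation and functional design}\label{sec:design}

Suppose now that each curve is recorded at finitely many design points, which may vary from curve to curve. Inner products with the basis functions are then replaced by numerical approximations $\langle\cdot,\cdot\rangle_d$, such as Riemann sums. Here $d$ lists the numbers of design points, and $d\ge D$ means that each is at least $D$. As in \citet{zhu}, we assume the following.
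\begin{enumerate}
\item[(A.2)] For all $i,j,l,k$, almost surely $\langle f_{1,l},U_i\rangle_d\to\langle f_{1,l},U_i\rangle$ and $\langle f_{2,k},V_j\rangle_d\to\langle f_{2,k},V_j\rangle$ as $d\to\infty$.
\end{enumerate}
Put $a_{ld}=(\langle f_{1,l},U_i\rangle_d)_{i\le K_1}$ and $b_{kd}=(\langle f_{2,k},V_j\rangle_d)_{j\le K_2}$. Identify $T=\sum\lambda_{ji}U_i\otimes V_j\in B_K$ with its matrix $\Lambda=(\lambda_{ji})$. The computable objective is
\[
\hat J_{n,K,d}(\Lambda)=\min_{\pi\in\hat\Pi}\sum_{l,k}\pi_{lk}\|\Lambda a_{ld}-b_{kd}\|_2^2+\eta\|\Lambda\|_F^2 ,
\]
where $\hat\Pi$ consists of the nonnegative $n_1\times n_2$ matrices with row sums $1/n_1$ and column sums $1/n_2$.

\begin{theorem}\label{thm:design}
The function $\hat J_{n,K,d}$ always has a minimizer. Let $T_{n,K,d}\in B_K$ correspond to any one of them. Under (A.1) and (A.2), there are deterministic thresholds $D(n,K)$ such that
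\[
\dist(T_{n,K,d},S)\xrightarrow{P}0\qquad\text{as }n,K\to\infty\text{ with }d\ge D(n,K).
\]
In particular, $T_{n,K,d}\xrightarrow{P}T_0$ in Hilbert--Schmidt norm if $S=\{T_0\}$.
\end{theorem}

\section{Examples and uniqueness}\label{sec:examples}

The first example shows that $S$ cannot be replaced by a single operator in Theorem~\ref{thm:main}, whatever rule is used to break ties. It works for all $H_1$, $H_2$ and $\eta$.

\begin{proposition}\label{prop:two}
Let $R=(1+\eta)^{-1}U_1\otimes V_1$.
\begin{enumerate}
\item[(i)] If $\mu$ and $\nu$ are uniform on $\{\pm U_1\}$ and $\{\pm V_1\}$, then $S=\{R,-R\}$. For independent samples of odd sizes, $\hat T_{K,n}$ is unique, and it converges in law to the uniform distribution on $S$. Hence it does not converge in probability to any fixed operator.
\item[(ii)] If instead $U_1$ and $V_1$ have mass $2/3$, and $-U_1$ and $-V_1$ have mass $1/3$, then $S=\{R\}$. For independent samples of even sizes, $\hat J_n$ has two minimizers over $B_K$ with positive probability.
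\end{enumerate}
\end{proposition}

Nonuniqueness is not confined to discrete measures. The next result shows that it occurs for every pair of centered Gaussian measures with nonzero covariances. It also shows that an arbitrarily small perturbation restores uniqueness.

\begin{proposition}\label{prop:generic}
Assume (A.1).
\begin{enumerate}
\item[(i)] If neither $\mu$ nor $\nu$ is a point mass, and at least one is invariant under $x\mapsto-x$, then $S$ has at least two elements.
\item[(ii)] The pairs $(\mu,\nu)$ for which $S$ is a singleton form a dense $G_\delta$ subset of $\Ptwo(H_1)\times\Ptwo(H_2)$.
\end{enumerate}
\end{proposition}

\section{Proofs}\label{sec:proofs}

\paragraph{Notation.}
For $\pi\in\Pi(\mu,\nu)$, define
\[
J_\pi(T)=E_\pi\|TX-Y\|^2+\eta\|T\|_{HS}^2,\qquad C_\pi=E_\pi[X\otimes Y],\qquad A=\eta I+E[X\otimes X].
\]
Both operator expectations exist in Hilbert--Schmidt norm by (A.1), and $J=\inf_\pi J_\pi$ by \eqref{eq:lift}. The operator $A$ does not depend on $\pi$. It is bounded and self-adjoint with $A\ge\eta I$, so it has a bounded inverse. Put $T_\pi=C_\pi A^{-1}$.

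\paragraph{Existence and compactness.}
We first locate all the ridge solutions $T_\pi$.

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Let $\alpha_i=E\langle X,U_i\rangle^2$ and $\beta_j=E\langle Y,V_j\rangle^2$. By Cauchy--Schwarz, every $C_\pi$ belongs to the Hilbert cube
\[
\mathcal Q=\{C\in\B:\ \langle CU_i,V_j\rangle^2\le\alpha_i\beta_j\ \text{ for all }i,j\}.
\]
Since $\sum_{i,j}\alpha_i\beta_j=E\|X\|^2\,E\|Y\|^2<\infty$, this set is compact: any sequence in it has a coordinatewise convergent subsequence, which converges in norm by dominated convergence. Thus all $T_\pi$ lie in the compact set $\mathcal C=\{CA^{-1}:C\in\mathcal Q\}$. Completing the square,
\begin{align}
J_\pi(T)&=\langle TA,T\rangle_{HS}-2\langle C_\pi,T\rangle_{HS}+E\|Y\|^2\notag\\
&=J_\pi(T_\pi)+\langle(T-T_\pi)A,\,T-T_\pi\rangle_{HS}
\ \ge\ J_\pi(T_\pi)+\eta\|T-T_\pi\|_{HS}^2 .\label{eq:square}
\end{align}
The right side is at least $\inf J+\eta\dist(T,\mathcal C)^2$. Take the infimum over $\pi$.
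\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
If $J(T_m)\to\inf J$, then $\dist(T_m,\mathcal C)\to0$ by Lemma~\ref{lem:compact}. So every subsequence has a further subsequence that converges in norm, and its limit lies in $S$ by continuity of $J$. Hence $S\ne\emptyset$ and $\dist(T_m,S)\to0$. The set $S$ is compact because it is a closed subset of $\mathcal C$.
\end{proof}

\paragraph{Uniform convergence and consistency.}
The error caused by perturbing $\mu$ grows with $\|T\|_{HS}$, but the penalty turns it into a relative error.

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Write $\varepsilon=\varepsilon(\mu',\nu')$. The number $\sqrt{J(T)}$ is the length of the plane vector $(W_2(T_\#\mu,\nu),\sqrt\eta\,\|T\|_{HS})$. The triangle inequalities in the plane and for $W_2$, together with \eqref{eq:lip}, give
\[
\sqrt{J'(T)}\le\sqrt{J(T)}+\|T\|_{HS}W_2(\mu,\mu')+W_2(\nu,\nu')\le\sqrt{J(T)}+\varepsilon\sqrt{J(T)}+\varepsilon .
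\]
That is, $1+\sqrt{J'}\le(1+\varepsilon)(1+\sqrt J)$, so $G'\le G+\varepsilon$. Exchanging the two pairs gives $G\le G'+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix $T_0\in S$. The functions $G$ and $J$ have the same minimizing sequences. By Theorem~\ref{thm:exist}, there is therefore $\delta>0$ such that $G(T)\le G(T_0)+3\delta$ implies $\dist(T,S)<r$. The orthogonal projection $T_{0,K}$ of $T_0$ onto $B_K$ tends to $T_0$, so there is $\kappa$ such that $G(T_{0,K})\le G(T_0)+\delta$ for $K_1,K_2\ge\kappa$. By Lemma~\ref{lem:uniform} and the minimality of $T'$,
\[
G(T')\le G'(T')+\delta\le G'(T_{0,K})+\delta\le G(T_{0,K})+2\delta\le G(T_0)+3\delta .
\]
Hence $\dist(T',S)<r$. The same chain applies to a minimizer over $\B$.

(ii) By \eqref{eq:lln}, $\varepsilon(\hat\mu_{n_1},\hat\nu_{n_2})\to0$ on an event of probability one. On that event, apply (i) for each $r>0$.
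\end{proof}

\paragraph{Observation at design points.}
We regard the quadrature error as one more perturbation of the measures.

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Define $f'_{1,l}$ by replacing the first $K_1$ coordinates of $f_{1,l}$ with $a_{ld}$ and keeping all the others. Define $f'_{2,k}$ from $f_{2,k}$ and $b_{kd}$ in the same way. Let $\mu'$ and $\nu'$ be the empirical measures of the modified curves. For $T\in B_K$ with matrix $\Lambda$,
\[
\|Tf'_{1,l}-f'_{2,k}\|^2=\|\Lambda a_{ld}-b_{kd}\|_2^2+\sum_{j>K_2}\langle f_{2,k},V_j\rangle^2 .
\]
The last term involves neither $l$ nor $\Lambda$, and the column sums of $\pi\in\hat\Pi$ are fixed. So $J'$ and $\hat J_{n,K,d}$ differ by a constant on $B_K$, and they have the same nonempty set of minimizers there. Matching each curve with its modification gives
\[
\varepsilon(\mu',\nu')\le\varepsilon(\hat\mu_{n_1},\hat\nu_{n_2})+e_{n,K,d},
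\]
where
\[
e_{n,K,d}=\Big(\frac1{\eta n_1}\sum_{l}\|f'_{1,l}-f_{1,l}\|^2+\frac1{n_2}\sum_k\|f'_{2,k}-f_{2,k}\|^2\Big)^{1/2}.
\]
For fixed $n$ and $K$, this expression involves finitely many quadrature errors. By (A.2), it tends to zero almost surely as $d\to\infty$. Choose $D(n,K)$ so that $P(e_{n,K,d}>1/n_1)\le1/n_1$ for all $d\ge D(n,K)$. Together with \eqref{eq:lln}, this gives $\varepsilon(\mu',\nu')\to0$ in probability in the stated limit. Theorem~\ref{thm:main}(i) finishes the proof.
\end{proof}

\paragraph{Examples and uniqueness.}
By \eqref{eq:square}, $T_\pi$ is the only minimizer of $J_\pi$, and the minimum value is
\begin{equation}\label{eq:value}
v_\pi=E\|Y\|^2-\langle C_\pi A^{-1},C_\pi\rangle_{HS}.
\end{equation}
For finitely supported measures the infimum in $J=\inf_\pi J_\pi$ is attained at every $T$. In that case $S$ consists exactly of those $T_\pi$ for which $v_\pi$ is least.

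\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $X=\xi U_1$ and $Y=\zeta V_1$, where $\xi,\zeta\in\{\pm1\}$ have arbitrary means $p,q$. For a coupling $\pi$, put $c=E_\pi[\xi\zeta]$. Then $T_\pi=cR$, which lies in every $B_K$, and $v_\pi=1-c^2/(1+\eta)$. So the minimizers, over $\B$ or over $B_K$, are the operators $cR$ with $|c|$ maximal.

The least possible values of $P(\xi\ne\zeta)$ and $P(\xi=\zeta)$ are $|p-q|/2$ and $|p+q|/2$. Hence $c$ ranges over the interval $[\,|p+q|-1,\ 1-|p-q|\,]$, whose midpoint has the sign of $pq$. If $p=q=0$, the minimizers are $\pm R$. If $pq\ne0$, the only minimizer is
\begin{equation}\label{eq:explicit}
\sign(pq)\,\big(1-\big||p|-|q|\big|\big)\,R .
\end{equation}

In (i) the population means vanish, so $S=\{\pm R\}$. For odd sample sizes the empirical means are nonzero, and \eqref{eq:explicit} gives $\hat T_{K,n}$. These means tend to zero almost surely, while by symmetry their product has each sign with probability $1/2$. This proves the convergence in law.

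In (ii) the population means are both $1/3$, so $S=\{R\}$. For even sample sizes, both empirical means vanish with positive probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
(i) Either symmetry gives $J(-T)=J(T)$, so it is enough to show that $0\notin S$. Some coordinate $\xi=\langle X,U_i\rangle$ is not almost surely constant. The function $\phi(X)=\mathbf 1\{\xi>E\xi\}-P(\xi>E\xi)$ has mean zero, satisfies $|\phi|\le1$, and has $E[\phi(X)\xi]=E(\xi-E\xi)_+>0$. Construct $\psi(Y)$ in the same way. The densities $1\pm\phi(x)\psi(y)$ with respect to $\mu\times\nu$ define couplings $\pi_\pm$, and
\[
C_{\pi_+}-C_{\pi_-}=2\,E[\phi(X)X]\otimes E[\psi(Y)Y]\ne0 .
\]
So $T_\pi\ne0$ for one of them. Then \eqref{eq:square} gives $\inf J\le J_\pi(T_\pi)<J_\pi(0)=J(0)$.

(ii) By Theorem~\ref{thm:main}(i), the set of pairs with $\diam S<1/m$ is open for every $m$. The intersection of these sets is the set where $S$ is a singleton, which is therefore a $G_\delta$.

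For density, \eqref{eq:lln} reduces the problem to pairs $\mu=N^{-1}\sum_{l\le N}\delta_{x_l}$ and $\nu=N^{-1}\sum_{l\le N}\delta_{y_l}$. These depend continuously on the configuration $z=(x_l,y_l)_{l\le N}$. By Birkhoff's theorem, a doubly stochastic matrix is a convex combination of permutation matrices. Thus $J=\min_\sigma J_\sigma$, where a permutation $\sigma$ stands for the coupling that matches $x_l$ with $y_{\sigma(l)}$. If the values $v_\sigma(z)$ are all distinct, $S$ is a singleton. A finite intersection of dense open sets is dense, so it remains to show that the open set $\{z:v_\sigma(z)\ne v_\tau(z)\}$ is dense for each $\sigma\ne\tau$.

Along any line in configuration space, $C_\sigma$ and $A$ are polynomials in the parameter, and $A$ is always invertible. By \eqref{eq:value}, $v_\sigma-v_\tau$ is real analytic along the line. Consider the configuration $z^*$ given by $x_l=lU_1$ and $y_{\sigma(l)}=lV_1$. Put $s=N^{-1}\sum_l l^2$ and $c=N^{-1}\sum_l l\,\sigma^{-1}(\tau(l))$. Then $0<c<s$ by Cauchy--Schwarz, and
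\[
v_\sigma(z^*)=s-\frac{s^2}{s+\eta}<s-\frac{c^2}{s+\eta}=v_\tau(z^*).
\]
Hence $v_\sigma-v_\tau$ has only isolated zeros on each line through $z^*$. Every configuration lies on such a line, which proves density.
\end{proof}

\paragraph{Convergence of empirical measures.}
For completeness, here is the usual quantization proof of \eqref{eq:lln}. Given $\delta>0$, choose a Borel map $h:H\to H$ with finite range and $E\|X-h(X)\|^2\le\delta^2$. By dominated convergence, a nearest-point map to a long enough initial segment of a dense sequence will do. For the sample $X_1,\dots,X_m$,
\[
W_2(\hat\mu_m,\mu)\le\Big(\frac1m\sum_{l\le m}\|X_l-h(X_l)\|^2\Big)^{1/2}+W_2(h_\#\hat\mu_m,h_\#\mu)+\delta .
\]
By the strong law of large numbers, the first term almost surely has a limit at most $\delta$. The second tends to zero almost surely, because the measures live on a fixed finite set and their weights converge. Now let $\delta\to0$ along a sequence.

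\section{Discussion and future work}\label{sec:discussion}

Existence and consistency in FOT follow from second moments alone, while uniqueness does not. Table~\ref{tab:compare} shows what takes the place of each step in the original argument, which is the only earlier argument for this theorem known to us.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{3.7cm}p{5.6cm}p{4.7cm}}
\toprule
Step & \citet{zhu} & This paper\\
\midrule
Existence & Convexity, Banach--Alaoglu and Mazur (their Lemma 2, Theorem 2) & Completing a square (Lemma~\ref{lem:compact})\\[3pt]
From values to operators & Convexity and the parallelogram law (their Lemma 3) & The same inequality\\[3pt]
Sampling error & Uniform convergence on balls (their Lemma 4, part 1) & One global bound (Lemma~\ref{lem:uniform})\\[3pt]
Bounding the estimator & Their Lemma 4, part 2 & Not needed\\[3pt]
Truncated population minimizers & Convergence, then separation uniformly in $K$ & Not needed\\
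\bottomrule
\end{tabular}
\caption{The two arguments compared. The convexity used in the first two rows does not hold.}
\label{tab:compare}
\end{table}

\subsection{Related work}
The model and the estimators are due to \citet{zhu}. So are the triangle-inequality estimate that begins the proof of Lemma~\ref{lem:uniform}, and the observation that the tails of the target curves contribute only a constant to the objective. Proposition~2.2 of \citet{pal} is the counterpart of Theorems~\ref{thm:exist} and~\ref{thm:main}(i) for compact spaces, and their Lemma~2.1 records \eqref{eq:lift} in that setting. Lemma~\ref{lem:compact} proves the compactness that is an assumption there.

Freezing the coupling and solving for a linear map in terms of a cross-moment is a familiar device in Gromov--Wasserstein problems \citep{vayer,zhang}. \citet{houry} use it with Hilbert--Schmidt operators for compactly supported measures. The final chain in the proof of Theorem~\ref{thm:main} is the classical argument for M-estimators with a well-separated optimum \citep[Theorem~5.7]{vaart}. The property in Theorem~\ref{thm:exist} is known as generalized Tykhonov well-posedness, and generic uniqueness is a standard theme of that theory \citep{dontchev}.

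Another way to repair the original argument would be to adapt the theory of nonlinear Tikhonov regularization \citep{engl,poschl,belenkin}. The usual scheme bounds the minimizers, extracts a weak limit, applies weak lower semicontinuity of the data term, and recovers strong convergence from convergence of the norms. For FOT, the semicontinuity would need its own proof. The combination of the Hilbert cube with the global logarithmic bound avoids all four steps.

\subsection{Future work}
\begin{itemize}
\item Proposition~\ref{prop:generic}(ii) gives no test for a particular pair $(\mu,\nu)$. Checkable conditions for uniqueness would be useful, especially because centering a symmetric distribution leads to the situation of Proposition~\ref{prop:generic}(i).
\item Lemma~\ref{lem:uniform} turns a Wasserstein rate for the empirical measures into a rate for the objective. A rate for the operator would require a quantitative bound on the growth of $J$ away from $S$, whereas Lemma~\ref{lem:compact} gives one only away from the larger set $\mathcal C$.
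\end{itemize}

\begin{thebibliography}{99}

\bibitem[Belenkin et~al.(2022)]{belenkin}
A.~Belenkin, M.~Hartz and T.~Schuster. A note on $\Gamma$-convergence of Tikhonov functionals for nonlinear inverse problems. arXiv:2208.05780, 2022.

\bibitem[Dontchev and Zolezzi(1993)]{dontchev}
A.~L. Dontchev and T.~Zolezzi. \emph{Well-Posed Optimization Problems}. Lecture Notes in Mathematics 1543, Springer, 1993.

\bibitem[Engl et~al.(1989)]{engl}
H.~W. Engl, K.~Kunisch and A.~Neubauer. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. \emph{Inverse Problems}, 5:523--540, 1989.

\bibitem[Houry et~al.(2026)]{houry}
G.~Houry, J.~Feydy and F.-X. Vialard. Gromov--Wasserstein at scale, beyond squared norms. In \emph{International Conference on Machine Learning}, 2026. arXiv:2602.06658.

\bibitem[Hsing and Eubank(2015)]{hsing}
T.~Hsing and R.~Eubank. \emph{Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators}. Wiley, 2015.

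\bibitem[Pal et~al.(2025)]{pal}
S.~Pal, B.~Sen and T.-K.~L. Wong. On the Wasserstein alignment problem. arXiv:2503.06838, 2025.

\bibitem[Panaretos and Zemel(2020)]{panaretos}
V.~M. Panaretos and Y.~Zemel. \emph{An Invitation to Statistics in Wasserstein Space}. Springer, 2020.

\bibitem[P\"oschl et~al.(2010)]{poschl}
C.~P\"oschl, E.~Resmerita and O.~Scherzer. Discretization of variational regularization in Banach spaces. arXiv:1004.2838, 2010.

\bibitem[van~der Vaart(1998)]{vaart}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Vayer(2020)]{vayer}
T.~Vayer. \emph{A Contribution to Optimal Transport on Incomparable Spaces}. PhD thesis, 2020. arXiv:2011.04447.

\bibitem[Villani(2009)]{villani}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Zhang et~al.(2024)]{zhang}
Z.~Zhang, Z.~Goldfeld, Y.~Mroueh and B.~K. Sriperumbudur. Gromov--Wasserstein distances: entropic regularization, duality and sample complexity. \emph{Annals of Statistics}, 52(4), 2024.

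\bibitem[Zhu et~al.(2021)]{zhu}
J.~Zhu, A.~Guha, D.~Do, M.~Xu, X.~Nguyen and D.~Zhao. Functional optimal transport: map estimation and domain adaptation for functional data. arXiv:2102.03895, first posted 2021. Journal version: Functional optimal transport: regularized map estimation and domain adaptation for functional data, \emph{Journal of Machine Learning Research}, 25(276):1--49, 2024.

\end{thebibliography}

\end{document}
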